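# Observer Feasibility for Every Lipschitz Constant: A Flow-Diagram Criterion for Progressive Epidemic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-based observer designs for epidemic models can become infeasible when transmission is strong. We ask for which flow diagrams the Riccati inequality of Niazi and Johansson is solvable for every Lipschitz constant, whatever the transition rates. The models considered have positive exit rates, $m$ infection terms feeding distinct compartments, and sensors on post-infection compartments. For a class of diagrams that we call progressive, which contains all those that are acyclic after infection, we give a necessary and sufficient graph condition. It decides feasibility for all rates when there are $m$ sensors, and for almost all rates with any number of sensors. For one infection term and one reachable sensor, the only obstruction is a detour through three or more compartments. Equivalently, we characterize the progressive diagrams that are minimum phase regardless of their rates. The proof rests on a zero-freeness theorem for perfect matchings with complex weights. The criterion is illustrated on the SIDARTHE-V diagram.

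## I. Introduction

An epidemic model has two ingredients of very different reliability. The flow diagram, which lists the stages an infected person may pass through, is usually known. The numerical rates are revised as the outbreak proceeds, and the transmission term is large and uncertain. One would therefore like to decide from the diagram alone whether a set of measurements supports state estimation.

Niazi and Johansson [1] proposed an observer with three gains to counter the large Lipschitz constants of epidemic models. They certified it by an algebraic Riccati inequality (ARI) and solved the ARI numerically for the SIDARTHE-V model [2]. This leaves open which models remain feasible however large the constant becomes. By classical results [3], [4], this is a question about the zeros of the linear system from new infections to measurements. The graph conditions known to us, however, either count the zeros [5] or are only sufficient for their stability or instability [6], [7].

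In this paper, we give an exact answer for the models of Section II whose diagrams are progressive (Assumption 1). The criterion, Theorem 5, compares pairs of neighboring systems of disjoint paths from the points of infection towards the sensors. With one infection term, it reduces to a single forbidden pattern (Corollary 5.1). When feasibility fails and the model admits a positive equilibrium, some smooth transmission law rules out every uniformly convergent estimator (Theorem 2). The main tool, Theorem 4, shows that a sum over perfect matchings cannot vanish if neighboring terms differ in phase by less than $\pi$, even when the terms as a whole surround the origin.

We write $\mathrm{sym}(X)=X+X^\top$, and $X[B]$ for the principal submatrix indexed by $B$. Paths are directed, repeat no vertex, and may consist of a single vertex. Sections II and III describe the models and the problem, and Section IV reviews related results. Section V proves the criterion, Section VI gives examples, and Section VII concludes.

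## II. Models of Epidemic Processes

Divide the compartments into the set $\mathcal S$ of uninfected classes and the set $\mathcal V$ of classes entered at or after infection, including the recovered and the deceased. Consider
$$\dot x=Ax+b+Gf(Hx),\qquad y=Cx, \tag{1}$$
where $b\ge0$ is a known constant recruitment.

*Transitions.* The flow diagram is a digraph without loops or parallel arcs, and with no arc from $\mathcal S$ to $\mathcal V$. Arcs within $\mathcal S$ (vaccination) and from $\mathcal V$ to $\mathcal S$ (waning immunity) are allowed. Each arc $u\to v$ has a rate $k_{uv}>0$, and each compartment has an exit rate $\mu_v>0$. The nonzero entries of $A$ are
$$A_{vu}=k_{uv},\qquad A_{vv}=-a_v,\qquad a_v=\mu_v+\sum_{v\to v'}k_{vv'}.$$
By diagonal dominance, every principal submatrix of $A$ is Hurwitz. The *rates* $(k,\mu)$ range over the open positive orthant, and "almost all" refers to Lebesgue measure. The subdiagram on $\mathcal V$ is denoted by $\mathcal D$.

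*Infections.* For $j=1,\dots,m$, the term $f_j$ moves individuals from a class $r_j\in\mathcal S$ to an *entry* $u_j\in\mathcal V$. Thus, column $j$ of $G$ has $-1$ in row $r_j$, $+1$ in row $u_j$, and zeros elsewhere. The entries are distinct and form the set $U$. The vector $Hx$ lists some of the compartments, including all entries; $H=I$ is always allowed.

*Measurements.* The output lists the compartments in a set $Y\subseteq\mathcal V$ of *sensors*.

## III. Problem Statement

With $N=I-LC$, the observer of [1], with the known term $b$ included, is
$$\dot\zeta=(NA-JC)\hat x+Jy+Nb+NGf\big(H\hat x+K(y-C\hat x)\big),\qquad \hat x=\zeta+Ly. \tag{2}$$
Let $f$ be $\ell$-Lipschitz. If this holds only on a closed convex set containing the true values $Hx(t)$, we compose $f$ with the projection onto that set. By [1, Theorem 1], the estimation error converges to zero if, for some $P>0$,
$$\mathrm{sym}\big(P(NA-JC)\big)+PNGG^\top N^\top P+\ell^2(H-KC)^\top(H-KC)<0. \tag{3}$$

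We call the model *unconditionally feasible* at given rates if (3) has a solution $(P,J,L,K)$ for every $\ell>0$. The problem is to determine, from $\mathcal D$, $U$ and $Y$, whether this holds for all rates, or for almost all rates.

## IV. Existing Techniques

### A. Unknown-input and high-gain observers

Hautus [3] related estimation under unknown inputs to the stability of invariant zeros, and Petersen and Hollot [4] used high-gain observers to attenuate disturbances in minimum-phase systems. Lemma 1 below is a version of these facts, and we claim no novelty for it. Unknown-input observers for particular epidemic models appear in [8], [9].

### B. Graph conditions on zeros

Structured systems theory expresses the generic rank and the generic number of zeros through disjoint paths and separators [5]. It does not place the zeros in a half-plane. The closest work to ours is that of Abad Torres, Roy and Xue [6], [7] on single-input single-output networks. There, a unique input-output path gives minimum phase, whereas a weak short path competing with a strong and sufficiently longer one gives unstable zeros. Section VI shows that path lengths do not decide the question.

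The determinant that we study also occurs, at $s=0$, in the theory of homeostasis [10]. Our optional and unavoidable compartments follow the classification of nodes used there. For eigenvalues in place of zeros, the classical analogue of our problem is sign stability [11].

### C. Zero-freeness of matching sums

Barvinok's method [12], [13] proves that a permanent is nonzero by controlling inductively the angles between partial sums, with the entries confined to a prescribed region. We use the same kind of induction, combined with the contraction of a vertex of degree two from matching theory [14]. Our hypothesis concerns only the total phase around alternating cycles.

## V. Proposed Criterion

For $B\subseteq\mathcal V$, let $E_B$ be the matrix of unit columns in $\mathbb R^{\mathcal V}$ indexed by $B$, and put
$$T_B(s)=E_B^\top\big(sI-A[\mathcal V]\big)^{-1}E_U .$$

### A. Reduction to a rank condition

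**Lemma 1.** For fixed rates, the following are equivalent:

1. The model is unconditionally feasible.
2. For every $\ell>0$, (3) has a solution with $L=0$ and $K=0$.
3. $T_Y(s)$ has rank $m$ whenever $\operatorname{Re}s\ge0$.

*Proof.* Call a triple $(A,G,C)$ strongly detectable if
$$(sI-A)\xi=Gw,\qquad C\xi=0,\qquad \operatorname{Re}s\ge0 \tag{4}$$
implies $\xi=0$. In our models, the first equation gives $C\xi=T_Y(s)w$, and $\xi=0$ if and only if $w=0$. Hence, 3) is strong detectability. Clearly, 2) implies 1).

*1) implies 3).* Suppose (4) holds with $\xi\ne0$. If $\xi$ vanished on $U$, the rows $\mathcal V\setminus U$ would give $\xi_{\mathcal V}=0$, and the rows $U$ would give $w=0$. So $H\xi\neq0$. Moreover, $(NA-JC)\xi+NGw=s\xi$. Evaluating (3) at $\xi$ and using Young's inequality gives
$$2\operatorname{Re}(s)\,\xi^*P\xi+\ell^2\|H\xi\|^2<\|w\|^2,$$
which bounds $\ell$.

*3) implies 2).* We show by induction on the state dimension that every strongly detectable triple has a $P>0$ for which
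$$q(\xi,w)=2\xi^\top P(A\xi+Gw)+\ell^2\|\xi\|^2-\|w\|^2$$
is negative definite on $\{C\xi=0\}$. If $C$ is injective, take $P=I$. If $C=0$, strong detectability forces $G=0$ and $A$ Hurwitz, so a Lyapunov matrix suffices.

Otherwise, choose orthonormal coordinates with $\ker C=\{\xi_2=0\}$, and partition $A$ and $G$ accordingly. With $G_2^+$ the pseudoinverse, set
$$A'=A_{11}-G_1G_2^+A_{21},\quad G'=G_1(I-G_2^+G_2),\quad C'=(I-G_2G_2^+)A_{21}.$$
A solution $(\xi_1,w')$ of (4) for this triple gives one for $(A,G,C)$, with $\xi=(\xi_1,0)$ and $w=-G_2^+A_{21}\xi_1+(I-G_2^+G_2)w'$. So the smaller triple is strongly detectable. Let $P_{11}$ be its matrix.

On the subspace $A_{21}\xi_1+G_2w=0$, we have $C'\xi_1=0$ and $A_{11}\xi_1+G_1w=A'\xi_1+G'w$. Therefore,
$$q_1=2\xi_1^\top P_{11}(A_{11}\xi_1+G_1w)+\ell^2\|\xi_1\|^2-\|w\|^2$$
is negative definite there. It is also negative definite on $\xi_1=0$. The projection lemma [15, Sec. 2.6.2] states that a form negative definite on the kernels of two linear maps becomes negative definite after adding a suitable bilinear expression in those maps. It gives $P_{12}$ with $q_1+2\xi_1^\top P_{12}(A_{21}\xi_1+G_2w)$ negative definite. This is the restriction of $q$ to $\xi_2=0$, and a large $P_{22}$ makes $P>0$.

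Finally, $q-2\rho\|C\xi\|^2$ is negative definite for large $\rho$. Take $J=\rho P^{-1}C^\top$, maximize over $w$, and use $H^\top H\le I$ to obtain (3). ∎

Failure of these conditions is not merely a weakness of the ARI.

**Theorem 2.** Fix rates at which the model is not unconditionally feasible. Suppose $A\bar x+b+G\bar w=0$ for some entrywise positive $\bar x$ and $\bar w$. Let $\lambda_1,\dots,\lambda_m$ be nonzero linear forms with nonnegative coefficients. Then there exist smooth positive functions $\beta_j$, a ball $\mathcal B$ of positive states, and $\delta>0$ with the following property. For $H=I$, $f_j(x)=\beta_j(x)\,x_{r_j}\lambda_j(x)$, and every $\tau>0$, two solutions of (1) in $\mathcal B$ have the same output on $[0,\tau]$ and are at distance $\delta$ at time $\tau$. Hence, no causal estimator converges uniformly over the initial states in $\mathcal B$.

*Proof.* Take a solution of (4) with $\xi\neq0$. If $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are dependent, scale $\xi$ to be real and replace $s,w$ by their real parts. In either case, there is a real matrix $\Phi$ with $\Phi\xi=w$. Normalize so that $\|\xi\|=1$ and $\operatorname{Re}\xi\ne0$.

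Near $\bar x$, both $\bar w+\Phi(x-\bar x)$ and the products $x_{r_j}\lambda_j(x)$ are positive. We can thus choose the $\beta_j$ so that $f(x)=\bar w+\Phi(x-\bar x)$ on a closed ball $\mathcal B$ of small radius $\rho$ about $\bar x$. Then $\bar x$ and $\bar x+\rho\operatorname{Re}\big(\exp(s(t-\tau))\xi\big)$ are solutions in $\mathcal B$ on $[0,\tau]$ with equal outputs. Take $\delta=\rho\|\operatorname{Re}\xi\|$. ∎

### B. The bottleneck

A *separator* is a subset of $\mathcal V$ that meets every path in $\mathcal D$ from $U$ to $Y$. For a separator $Z$, let $R(Z)$ be the set of compartments that have a path to $Y$ avoiding $Z$.

The set $U$ is a separator of size $m$. If none is smaller, fix a separator $Z$ of size $m$ that minimizes $|R(Z)|$, and call it the *bottleneck*. For $|Y|=m$, it is $Y$. For $m=1$, it is the last compartment common to all paths from the entry to the sensors.

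**Lemma 3.** For every separator $Z$, all rates, and $\operatorname{Re}s\ge0$, we have $\ker T_Z(s)\subseteq\ker T_Y(s)$. If $Z$ is the bottleneck, then for almost all rates equality holds at every such $s$.

*Proof.* Put $R=R(Z)$ and $\xi=(sI-A[\mathcal V])^{-1}E_Uw$. The set $R$ contains no entry, every arc into $R$ starts in $R\cup Z$, and $Y\subseteq R\cup Z$. Thus,
$$(s+a_v)\xi_v=\sum_{u\in R\cup Z,\ u\to v}k_{uv}\xi_u,\qquad v\in R. \tag{5}$$
Since $A[R]$ is Hurwitz, $\xi_Z=0$ implies $\xi_R=0$, and so $\xi_Y=0$.

Let $Z$ be the bottleneck. For nonempty $B\subseteq(R\cup Z)\setminus Y$, let $B^+$ consist of the $v\in R$ that belong to $B$ or receive an arc from $B$. We claim that $|B^+|>|B|$.

Put $Z'=(Z\cup B^+)\setminus B$, which has $m+|B^+|-|B|$ elements. Consider a path to $Y$ that meets $Z\cup B^+$, and its last vertex in that set. If this vertex were in $B$, it would not be a sensor, and its successor would lie in $R$, hence in $B^+$. So it lies in $Z'$. It follows that $Z'$ is a separator and $R(Z')\subseteq R\setminus B^+$. If $|B^+|\le|B|$, then $|Z'|=m$ and $B^+\neq\emptyset$, contradicting the choice of $Z$.

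Now regard $(k,a)$ as a point of $\mathbb C^d$. Consider the solutions of (5) whose support in $R\cup Z$ is exactly $B$, with one coordinate normalized to $1$. The pair $(s,\xi_B)$ has $|B|$ free coordinates. For each such pair, the rows $v\in B^+$ are nonconstant affine equations in disjoint sets of parameters. Hence, the set of triples $((k,a),s,\xi_B)$ has dimension at most $|B|+d-|B^+|<d$, and its projection to $\mathbb C^d$ lies in a proper algebraic subset. Outside the union of these finitely many subsets, $\xi_Y=0$ forces $\xi_Z=0$. ∎

### C. A zero-freeness theorem for perfect matchings

Two perfect matchings are *adjacent* if their symmetric difference is a single cycle. A pair of parallel edges counts as a cycle.

**Theorem 4.** Let $\Gamma$ be a finite bipartite multigraph with a perfect matching. Give each edge a weight $\omega_e>0$ and a phase $\phi_e\in\mathbb R$, and put $\omega(M)=\prod_{e\in M}\omega_e$ and $\phi(M)=\sum_{e\in M}\phi_e$. If $|\phi(M)-\phi(M')|<\pi$ for all adjacent perfect matchings $M,M'$, then the sum over all perfect matchings satisfies
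$$\sum_M\omega(M)\exp\big(i\phi(M)\big)\ne0 .$$

*Proof.* We use induction on the number of vertices; for the empty graph, the sum is $1$. The hypothesis also holds for the phases $t\phi$, $t\in[0,1]$. Fix a vertex $v$. For each edge $e$ at $v$ that lies in a perfect matching, put
$$\Psi_e(t)=\sum_{M\ni e}\omega(M)\exp\big(it\phi(M)\big).$$
This is nonzero, by induction applied to $\Gamma$ with both ends of $e$ deleted. We claim that, for two such edges $e=vp$ and $e'=vp'$,
$$\Psi_e(t)+c\,\Psi_{e'}(t)\ne0\qquad\text{for all }c>0. \tag{6}$$

If $p=p'$, exchanging $e$ and $e'$ gives adjacent matchings, so $|\phi_e-\phi_{e'}|<\pi$. The ratio $\Psi_e/\Psi_{e'}$ has argument $t(\phi_e-\phi_{e'})$, and (6) follows.

If $p\ne p'$, delete $v$ and identify $p$ with $p'$. For each remaining edge formerly at $p'$, multiply its weight by $\omega_e$ and add $\phi_e$ to its phase. For each one formerly at $p$, multiply by $c\,\omega_{e'}$ and add $\phi_{e'}$. The perfect matchings of the new multigraph correspond bijectively to those of $\Gamma$ that contain $e$ or $e'$, with the same total phases. Adjacent matchings lift to adjacent matchings, because their cycle either stays the same or is lengthened by $e$ and $e'$. The new multigraph therefore satisfies the hypothesis and has two fewer vertices. Its matching sum for the phases $t\phi$ is the left side of (6), which proves the claim.

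Choose continuous arguments $\theta_e(t)$ of $\Psi_e(t)$ with $\theta_e(0)=0$. By (6), no difference $\theta_e(t)-\theta_{e'}(t)$ reaches $\pm\pi$. Hence, all $\theta_e(1)$ lie in an interval of length less than $\pi$. The numbers $\Psi_e(1)$ thus lie in one open half-plane, and their sum is nonzero. ∎

Two parallel edges of equal weight show that the bound $\pi$ is sharp.

### D. The graph criterion

Suppose no separator has fewer than $m$ elements, and number the bottleneck as $Z=\{z_1,\dots,z_m\}$. A *linking* $\Lambda$ is a set of $m$ vertex-disjoint paths in $\mathcal D$ from $U$ to $Z$. Linkings exist by Menger's theorem. Let $\operatorname{sgn}\Lambda$ be the sign of the permutation by which $\Lambda$ joins $U$ to $Z$, and let $k(\Lambda)$ be the product of its rates. We also write $\Lambda$ for the set of compartments it visits.

A compartment is *unavoidable* if it lies on every linking, and *optional* if it lies on some but not all. Denote these sets by $F$ and $O$.

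**Assumption 1 (progressive diagram).** Every directed cycle of $\mathcal D$ through an optional compartment also contains an unavoidable one.

This holds if $\mathcal D$ is acyclic, and also if there is only one linking. It allows relapse or readmission through any unavoidable compartment.

Two distinct linkings are *adjacent* if no third linking both uses only their arcs and visits every compartment that they share. An adjacent pair is

- *long* if one member visits at least three compartments that the other does not;
- *twisted* if the two members have opposite signs.

**Theorem 5.** If some separator has fewer than $m$ elements, the model is unconditionally feasible for no rates. Otherwise, under Assumption 1, the following hold.

(a) The model is unconditionally feasible for almost all rates if and only if there is no long pair and the two members of every twisted pair visit the same compartments. If this condition is violated, feasibility fails on a nonempty open set of rates.

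(b) If $|Y|=m$, the model is unconditionally feasible for all rates if and only if there is no long pair and no twisted pair.

*Proof.* The first assertion follows from Lemmas 1 and 3, since $T_Z$ has a nonzero kernel when $|Z|<m$. For (a) and (b), the same lemmas reduce the problem to locating the zeros of $\det T_Z$ in $\operatorname{Re}s\ge0$.

*Step 1: The zero polynomial.* Put $X=sI-A[\mathcal V]$. In the permutation expansion of the bordered determinant below, the cycles through the border form a linking. Collecting terms gives
$$\det X\,\det T_Z=\det\begin{bmatrix}X&-E_U\\E_Z^\top&0\end{bmatrix}=\sum_\Lambda \operatorname{sgn}(\Lambda)\,k(\Lambda)\det X[\mathcal V\setminus\Lambda]. \tag{7}$$
Let $W$ be the set of compartments on no linking. By Assumption 1, no optional compartment lies on a cycle within $\mathcal V\setminus\Lambda$. Therefore,
$$\det X[\mathcal V\setminus\Lambda]=\det X[W]\prod_{v\in O\setminus\Lambda}(s+a_v).$$
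As $A[\mathcal V]$ and $A[W]$ are Hurwitz, the zeros in question are those of
$$p(s)=\sum_\Lambda\operatorname{sgn}(\Lambda)\,k(\Lambda)\prod_{v\in O\setminus\Lambda}(s+a_v). \tag{8}$$

*Step 2: Linkings as matchings.* Define a bipartite graph $\Gamma$ with vertices $v^+$ for $v\in(F\cup O)\setminus Z$ and $v^-$ for $v\in(F\cup O)\setminus U$. It has an edge $u^+v^-$ for each arc $u\to v$ used by some linking, and an *idle edge* $v^+v^-$ for each $v\in O$. A linking defines a perfect matching $M_\Lambda$, consisting of its arcs and the idle edges of the optional compartments it omits.

Conversely, the arcs of a perfect matching form a linking together with directed cycles disjoint from it. Such cycles would lie in $O$, which Assumption 1 excludes. So $\Lambda\mapsto M_\Lambda$ is a bijection, and every edge of $\Gamma$ lies in a perfect matching. Two linkings are adjacent exactly when $M_\Lambda\cup M_{\Lambda'}$ contains no third perfect matching, that is, when the two matchings are adjacent.

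Apply (7) to the subdiagram formed by the linkings, and expand along the border. This expresses $\pm p$, term by term, as the minor with rows $U$ and columns $Z$ deleted. The diagonal entries at $F$ occur in no term and can be set to zero. What remains is a matrix with graph $\Gamma$ and entries $-k_{uv}$ and $s+a_v$. Hence, $\pm p$ is the product of the determinants belonging to the connected components of $\Gamma$.

*Step 3: Twisted pairs spread.* We show that if a component contains the cycle of a twisted pair, then each of its edges lies on such a cycle. Let $M_1,M_2$ be twisted, with cycle $\mathcal C$. By connectedness, it suffices to treat an edge $e\notin\mathcal C$ with an end on $\mathcal C$.

We have $e\notin M_1$, and $e$ lies in some perfect matching. So $e$ lies on an $M_1$-alternating cycle. Follow this cycle from $\mathcal C$ through $e$ until it first returns to $\mathcal C$. The resulting path begins and ends with edges outside $M_1$, so it has odd length.

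Since $\Gamma$ is bipartite, this path and $\mathcal C$ form three internally disjoint odd paths with common ends. Their union has exactly three perfect matchings, which are pairwise adjacent. Extended by $M_1$ elsewhere, they are $M_1$, $M_2$, and a matching $M_3\ni e$. The sign of $M_3$ is opposite to that of $M_1$ or of $M_2$. This gives a twisted pair whose cycle contains $e$.

*Step 4: Sufficiency.* Assume there is no long pair, and consider a component containing no cycle of a twisted pair. Any two of its perfect matchings are joined by a sequence of adjacent ones, so all its terms carry the same sign.

By conjugation, take $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$. Give the idle edge of $v$ the weight $|s+a_v|$ and the phase $\arg(s+a_v)\in[0,\pi/2)$. Give each other edge its rate as weight, and phase zero. Each of two adjacent matchings has at most two idle edges that the other lacks. Their total phases therefore differ by less than $\pi$. By Theorem 4, the determinant of the component is nonzero. This proves sufficiency in (b).

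Under the condition in (a), no cycle of a twisted pair contains an idle edge. By Step 3, a component containing such a cycle has no idle edges at all. Its determinant is then a nonzero polynomial in the rates that does not depend on $s$, and it vanishes only on a null set. This proves sufficiency in (a).

*Step 5: Choosing rates.* Fix numbers $a_v>0$ for $v\in\mathcal V$, and $\eta_e>0$ for the edges of $\Gamma$. We construct rates with these $a_v$ for which $p$ is a positive multiple of
$$p_\eta(s)=\sum_\Lambda\operatorname{sgn}(\Lambda)\prod_{e\in M_\Lambda}\eta_e\prod_{v\in O\setminus\Lambda}(s+a_v).$$

The subdiagram on $O$ is acyclic, so it has a numbering $h:O\to\{1,\dots,|O|\}$ that increases along arcs. For $v\in O$, put $h(v^\pm)=h(v)$, and let $\eta_v$ be the number on its idle edge. For $v\in F$, put $h(v^+)=0$, $h(v^-)=|O|+1$, and $\eta_v=1$. On the arcs used by linkings, set
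$$k_{uv}=\frac{\eta_{u^+v^-}}{\eta_v}\,\delta^{\,h(v^-)-h(u^+)},$$
and give all other arcs the rate $\delta$. Every exponent is positive, so the exit rates $\mu_v=a_v-\sum k_{vv'}$ are positive for small $\delta>0$. The exponents telescope, and
$$k(\Lambda)=\frac{\delta^{(|O|+1)|F\setminus U|}}{\prod_{v\in O}\eta_v}\prod_{e\in M_\Lambda}\eta_e ,$$
as required.

*Step 6: Necessity.* Let $\Lambda,\Lambda'$ be adjacent, and let $n=|\Lambda\setminus\Lambda'|$ and $n'=|\Lambda'\setminus\Lambda|$ count compartments. Put $a_v=\alpha>1$ on $\Lambda'\setminus\Lambda$, and $a_v=1$ elsewhere. Put $\eta_e=c$ on one edge of $M_\Lambda\setminus M_{\Lambda'}$, $\eta_e=1$ on the rest of $M_\Lambda\cup M_{\Lambda'}$, and $\eta_e=\epsilon$ on all other edges. As $\epsilon\to0$, the polynomial $p_\eta$ tends, up to a fixed sign and a power of $s+1$, to
$$p_0(s)=c\,(s+\alpha)^{n'}\pm(s+1)^n,$$
with the minus sign exactly when the pair is twisted.

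If the pair is twisted and $n+n'>0$, then $p_0\not\equiv0$, and we choose $c$ so that $p_0(1)=0$. If the pair is long and not twisted, we may assume $n\ge3$. The function $n\arg(s+1)-n'\arg(s+\alpha)$ vanishes at $s=1$. For large $\alpha$, it exceeds $\pi$ at $s=1+4i$, because $3\arctan2>\pi$. It thus equals $\pi$ at some point between them, and a suitable $c$ makes that point a zero of $p_0$.

In both cases, $p_0$ has a zero with real part $1$. By Rouché's theorem, $p$ has a zero in the open right half-plane for small $\epsilon$, and for all nearby rates. This proves necessity in (a).

For (b), it remains to treat a twisted pair with $n=n'=0$. Then $p_0=c-1$, so $p(0)$ takes both signs as the rates vary. The set of rates is connected, so $p(0)=0$ for some rates. ∎

For a single infection term, the criterion is especially simple. Let $u$ be the entry and $z$ the bottleneck. A *long detour* of a path $Q$ from $u$ to $z$ is a path that leaves $Q$, passes through at least three compartments outside $Q$, and rejoins $Q$ further on.

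**Corollary 5.1.** Let $m=1$, let some sensor be reachable from the entry, and let Assumption 1 hold. If no path from $u$ to $z$ has a long detour, the model is unconditionally feasible for almost all rates, and for all rates when there is one sensor. Otherwise, feasibility fails on a nonempty open set of rates.

*Proof.* There are no twisted pairs, and a long detour gives a long pair. For the converse, we show that two paths $Q,Q'$ from $u$ to $z$ visit their common compartments in the same order.

Suppose $v$ precedes $v'$ on $Q$ and follows it on $Q'$. The walks $Q[u,v]\,Q'[v,z]$ and $Q'[u,v']\,Q[v',z]$ both contain every unavoidable compartment. However, no compartment of $Q[v,v']$ or of $Q'[v',v]$ lies on both walks. These two subpaths therefore form a closed walk in $O$, contrary to Assumption 1.

Thus, $Q$ and $Q'$ differ in separate stretches, which can be exchanged independently. If the paths are adjacent, there is only one such stretch, and a long pair gives a long detour. Now apply Theorem 5. ∎

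For acyclic $\mathcal D$, this condition can be tested in polynomial time. Keep only the compartments on paths from $u$ to $z$. For each path $v_0v_1v_2v_3$ and each further vertex $v$, use a maximum-flow computation to look for paths from $v_0$ and $v_3$ to $v$ that avoid $v_1,v_2$ and meet only at $v$.

## VI. Examples

### A. SIDARTHE-V

Take the diagram of [2] used in [1], add positive exit rates, and merge the mass-action terms into one infection term with entry $\mathtt I$. The post-infection arcs are
$$\mathtt I\to\mathtt{D,A,H};\quad \mathtt D\to\mathtt{R,H};\quad \mathtt A\to\mathtt{R,T,H};\quad \mathtt R\to\mathtt{T,H,E};\quad \mathtt T\to\mathtt{H,E}.$$

Let the deceased compartment $\mathtt E$ be the only sensor. A long detour would have to be $\mathtt{IDRTE}$ or $\mathtt{IARTE}$. Both contain $\mathtt R$ and $\mathtt T$, and every path to $\mathtt E$ meets one of these two compartments. So there is no long detour, and deaths alone make (3) feasible for all rates and every $\ell$. The exit rate of $\mathtt E$ may also be zero, since changing it can be absorbed into $J$.

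Adding one arc $\mathtt A\to\mathtt E$, for undiagnosed deaths, destroys this property: $\mathtt{IDRTE}$ becomes a long detour of $\mathtt{IAE}$. Measuring only the healed compartment also fails on an open set of rates, because $\mathtt{IDRTH}$ is a long detour of $\mathtt{IH}$.

### B. Path lengths do not decide

Two disjoint routes with three intermediate compartments each have equal lengths, yet form a long pair.

Conversely, take $u\to1\to2\to3\to4\to z$ with the extra arcs $u\to3$, $3\to z$ and $1\to4$, and sensor $z$. The path lengths range from two to five, and no intermediate compartment is unavoidable. The terms of (8) have degrees zero to three, and can surround the origin. There is nevertheless no long detour, so the model is unconditionally feasible for all rates.

### C. A network of regions

Take three regions with entries $u_j$ and sensors $y_j$. The arcs are $u_j\to y_j$ and the referrals $u_j\to c_j\to y_{j+1}$, with indices modulo three. Each entry is joined to each sensor by at most one path, so every nonzero channel is minimum phase. However, there are exactly two linkings, and they form a long pair. Feasibility thus fails on an open set of rates.

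### D. Assumption 1 cannot be dropped

Take the routes $u\to1\to2\to z$ and $u\to q\to z$, the cycle $q\to c_1\to c_2\to c_3\to q$, and sensor $z$. There is no long detour. Choose $a_1=a_2=a$, $a_{c_j}=1$, $a_q=278$, and cycle rates with product $250$. This is compatible with positive exit rates; for instance, take $k_{qc_1}=270$ and the other three equal.

The transfer function vanishes where $(s+a)^2=-\kappa g(s)$, with
$$g(s)=s+278-\frac{250}{(s+1)^3},\qquad \kappa=\frac{k_{u1}k_{12}k_{2z}}{k_{uq}k_{qz}}.$$
Since $g(2i)=300-2i$, the argument of $-g(2i)$ lies in $(0,\pi)$. It equals $2\arg(2i+a)$ for some $a>0$, and $\kappa>0$ is arbitrary. Hence, $2i$ is a zero for suitable rates, and the conclusion of Corollary 5.1 fails.

## VII. Conclusion

For progressive models of the form (1), the flow diagram and the sensor locations determine whether the ARI of [1] tolerates every Lipschitz constant. This holds for all rates when sensors and infection terms are equal in number, and for almost all rates in general. Beyond a shortage of disjoint paths, the only obstructions are long pairs and twisted pairs of linkings. The gains $L$ and $K$ do not affect the answer, although they may affect the size of the gains needed and the sensitivity to noise, which we have not studied. Open problems include diagrams that violate Assumption 1, sensors on uninfected compartments, and the complexity of testing the criterion when there are many infection terms.
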